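# Induction Heads without Self-Attention: Tight Depth–Size Trade-offs for Positional Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention solves the $k$-hop induction heads task in $O(\log k)$ layers by pointer doubling. We determine the cost of this task when attention weights depend only on positions. We allow arbitrary dense attention matrices and arbitrary local computation, and require that answers survive the rounding errors permitted by the standard floating-point bound. Consider instances with $n$ chains and models with $n^{1+\alpha}$ nodes, where $\alpha$ is small, and with polylogarithmic width, precision and inverse error tolerance. We prove that the optimal depth is $\Theta(\alpha^{-1}\log(1+\alpha k))$ for one query and $\Theta(\alpha^{-1}\log 2k)$ for all queries. Without padding, one query needs $\Theta(k)$ layers for $k\le\sqrt{\log n/\log\log n}$, exponentially more than with self-attention, and answering all queries needs unbounded depth even for $k=1$. The lower bounds hold for discrete tokens, on random inputs, and without any complexity conjecture. They follow from a new size–depth trade-off for $\mathsf{AC}^0$ circuits that compose permutations.

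## 1 Introduction

A productive way to study algorithmic reasoning in Transformers is to view a layer as a round of parallel computation. Sanford et al. (2024) relate Transformers to the Massively Parallel Computation (MPC) model and illustrate the relation with the $k$-hop induction heads task. In their solution, each token attends to the position that its current pointer names, so every layer doubles the distance covered.

Back de Luca et al. (2024) ask how much of this power remains under *positional attention*, whose weights do not depend on the data. They simulate MPC with a logarithmic factor in depth. In experiments, their architecture performs well on sorting and prefix computations, but needs many more layers than self-attention on $k$-hop induction heads. They attribute this to the dynamic communication that the task appears to require. Their theorem is an upper bound, so it leaves open whether better parameters would close the gap.

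The usual lower-bound arguments do not answer this question. Positional attention is dense, so every node can influence every other node in one layer. The nodes together hold more bits than the input, so there is no memory bottleneck. Any single data-dependent lookup takes only two layers. We show that the obstacle lies in performing many lookups at once, and we measure it up to constant factors.

**Our contributions.** We study finite-precision positional Transformers that tolerate rounding errors, as defined in Section 4.

*One query.* With $n^{1+\alpha}$ nodes, the optimal depth is $\Theta(\alpha^{-1}\log(1+\alpha k))$. For $k\le1/\alpha$ this is $\Theta(k)$, so following one pointer at a time is optimal.

*All queries.* The optimal depth is $\Theta(\alpha^{-1}\log 2k)$. Each doubling step costs $\Theta(1/\alpha)$ layers, and the costs of different steps cannot be overlapped.

*Circuit lower bounds.* Both lower bounds hold for $\mathsf{AC}^0$ circuits with any number of wires, even when arbitrary gates of small fan-in are added. In particular, for fixed $k$, following $k$ pointers with $n^{1+o(1)}$ gates requires depth $\Omega(k)$.

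## 2 Related work

**Empirical:** Olsson et al. (2022) identify induction heads as a mechanism for in-context learning. Back de Luca et al. (2024) and Dong et al. (2025) find that input-independent attention is competitive on several algorithmic tasks but weak at induction.

**Theoretical:** Sanford et al. (2024) prove $k$-hop lower bounds for recurrent models and for several subquadratic attention mechanisms. Chen et al. (2024) prove lower bounds for multi-layer decoders. These arguments use limited communication or a causal mask, and our model need have neither. Svete et al. (2026) characterize polynomially padded Transformers by circuit classes. Our question concerns the exponent of the padding, which such characterizations do not track.

The closest results are circuit lower bounds for distance-$k$ connectivity and products of permutations (Beame et al., 1998; Rossman, 2014, 2024; Chen et al., 2016). At depth $D$, Rossman (2014) obtains size $n^{\Omega((\log k)/D)}$ for $k\le\log\log n$, and Chen et al. (2016) obtain $n^{\Omega(k^{1/D}/D)}$. Both bounds fall below $n$ once $D$ is a large multiple of $\log k$. Our results concern this remaining range, with permutations given as lists. Recent $\mathsf{AC}^0$ lower bounds for Orthogonal Vectors (Choudhury et al., 2026; Chukhin, 2026) have exponents independent of the depth, whereas the exponent for our task tends to one. Pippenger and Yao (1982) prove size–depth trade-offs for switching networks, in which messages travel intact along disjoint paths. We place no restriction on how messages are encoded.

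We borrow several ideas. The use of low sensitivity to keep a gate from depending on several random modifications follows Rossman (2008). Approximate counting with random OR gates goes back to Stockmeyer (1983) and Ajtai and Ben-Or (1984). Our upper bound combines pointer doubling with randomized routing (Valiant and Brebner, 1981) and superimposed codes (Kautz and Singleton, 1964). The new ingredients are Lemmas B.2 and B.3.

## 3 Preliminaries and notation

Write $[n]=\{1,\dots,n\}$. Logarithms are in base two, and $n$ always exceeds a sufficiently large absolute constant. All other parameters may depend on $n$.

In a sequence of symbols, a *hop* moves from a position to the position just after the most recent earlier occurrence of its symbol. The $k$-hop task asks for the symbol reached after $k$ hops (Sanford et al., 2024). We use the following instances.

**Definition 3.1 (Random $k$-hop instance).** Let $\Sigma_0,\dots,\Sigma_k$ be disjoint copies of $[n]$, and let $X=(\pi_1,\dots,\pi_{2k+1})$ be independent uniform permutations of $[n]$. For $t\in[k]$, block $t$ consists of the bigrams
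$$\big(\pi_{2t}^{-1}(y),\ \pi_{2t+1}(y)\big)\in\Sigma_{t-1}\times\Sigma_t,\qquad y=1,\dots,n.$$
The input lists blocks $k,k-1,\dots,1$, followed by the queries $\pi_1(1),\dots,\pi_1(n)\in\Sigma_0$.

The input has length $(2k+1)n$, and the answer to query $x$ is $\pi_{2k+1}\circ\cdots\circ\pi_1(x)$. The *one-query accuracy* of a model is its probability of answering the last query, $x=n$, correctly. Its *all-query accuracy* is its probability of answering a uniformly random query correctly.

## 4 The finite-precision Positional Transformer architecture

Let $\mathbb F_p$ denote the multiples of $2^{-p}$ in $[-2^p,2^p]$. A model has $L\ge1$ layers, $H$ heads per layer, and $N$ nodes, consisting of the input positions and optional padding. Each node has a state in $\mathbb F_p^d$. Its initial state is an arbitrary function of its position and its input symbol, if it has one.

Each head has a fixed row-stochastic matrix $A\in\mathbb R^{N\times N}$. Node $u$ computes a value vector $z_u\in\mathbb F_p^d$ for the head, as an arbitrary function of its position and state. For each coordinate $i$, node $v$ receives a number $\hat s_{v,i}\in\mathbb F_p$ satisfying
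$$\Big|\hat s_{v,i}-\sum_u A_{vu}z_{u,i}\Big|\le\eta\sum_u A_{vu}|z_{u,i}|+2^{-p}.\tag{1}$$
Here $\eta\in(0,1]$ is the *tolerance*. The node then updates its state by an arbitrary function of its position, its old state and the numbers received. Each answer is a function of the final state of the query's node.

Inequality (1) has the form of the standard error bound for a floating-point inner product (Higham, 2002). We count an answer as correct if it is correct in **every** evaluation that satisfies (1). Constructions that copy bits through nearly hard attention and then round them meet this requirement with constant $\eta$.

The model covers every choice of positional encodings, query and key matrices, masks and MLPs in the architecture of Back de Luca et al. (2024). We summarize the resources of a node by the *local budget*
$$w=Hdp\,\eta^{-1}\log n.$$
A *standard* Transformer is defined in the same way, except that $A$ is the softmax of inner products of queries and keys computed from the positions and states.

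## 5 Expressivity of Positional Transformers on induction heads

Our main result is the following.

**Theorem 5.1 (Lower bounds).** There is an absolute constant $c>0$ with the following property. Let $0<\alpha\le c$, and consider a positional Transformer with $N\le n^{1+\alpha}$ nodes, $L$ layers and local budget $w$.

(a) If its one-query accuracy is at least $0.9$, then
$$L\ge\min\Big\{\frac c\alpha\log(1+\alpha k),\ \frac{\alpha\log n}{\log w}\Big\}.$$

(b) If its all-query accuracy is at least $0.9$, then
$$L\ge\min\Big\{\frac c\alpha\log 2k,\ \frac{\alpha\log n}{\log w}\Big\}.$$

*Proof overview:* We first convert the model into a circuit of OR gates and small arbitrary gates. We then modify a chain in two places and ask whether some gate depends on both modifications. The largest distance at which this is likely is the *reach* of the circuit.

The main step shows that doubling the reach takes $\Omega(1/\alpha)$ layers. We cut many chains in the middle and reconnect them by a random permutation. At the current depth, the effects of distant modifications do not reveal this permutation. If the effects on the two sides came together within a few more layers, a small set of gates would describe a substantial part of the permutation. There are too few such sets. This proves (b).

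For (a), the queried chain is exceptional, since the model can broadcast whatever it learns about that chain. We show that the chain is exceptional only up to a frontier, and that one layer advances the frontier by at most four times the current reach. The proofs are in Appendices A–C.

**Theorem 5.2 (Upper bounds).** Let $0<\alpha\le1$ and $12k\le n^{\alpha/2}$. The following models exist, each with $\eta=1/4$ and $w=O(\log^5n)$.

(a) A positional Transformer with at most $n^{1+\alpha}$ nodes, depth $O(\alpha^{-1}\log(1+\alpha k))$ and one-query accuracy $1-o(1)$. Depth $O(k)$ is achievable without padding.

(b) A positional Transformer with at most $n^{1+\alpha}$ nodes, depth $O(\alpha^{-1}\log 2k)$ and all-query accuracy $1-o(1)$.

(c) A standard Transformer without padding that answers all queries correctly in $\lceil\log k\rceil+2$ layers.

Part (c) is the pointer doubling of Sanford et al. (2024), which we include to verify that it tolerates (1). Together, the theorems give the following.

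**Corollary 5.3.** Fix $a\ge6$, allow $w\le\log^an$, and require accuracy $0.9$.

(i) Fix $\alpha\in(0,c]$ and let $\log 2k=o(\log n/\log\log n)$. With $n^{1+\alpha}$ nodes, the optimal positional depth is $\Theta(\alpha^{-1}\log(1+\alpha k))$ for one query and $\Theta(\alpha^{-1}\log2k)$ for all queries. The implied constants are absolute.

(ii) Let $k\le\sqrt{\log n/\log\log n}$. With at most $n\log^an$ nodes, the optimal positional depth for one query is $\Theta(k)$. Answering all queries requires depth $\Omega(\sqrt{\log n/\log\log n})$, even for $k=1$.

*Proof.* In (i), each minimum in Theorem 5.1 is eventually attained by its first term. For (ii), take $\alpha=\sqrt{\log\log n/\log n}$ and use $\log(1+y)\ge y$ on $[0,1]$. ∎

**Remark 5.4.** With one machine per symbol, MPC answers all queries in $R=O(\log 2k)$ rounds using $O(1)$ words per machine. In the setting of Corollary 5.3(i), a general simulation of MPC therefore needs $\Omega(R/\alpha)$ positional layers, even on discrete inputs.

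## 6 Size–depth trade-offs for circuits

Theorem 5.1 follows from a statement about Boolean circuits. An *$m$-circuit* has three kinds of gates:

- input gates, each an arbitrary Boolean function of one entry $\pi_t(y)$ or $\pi_t^{-1}(y)$;
- OR gates of unbounded fan-in;
- *local* gates, each an arbitrary Boolean function of at most $m$ gates.

Its size is the number of gates, and the number of wires is unrestricted. Input gates have depth zero. Answers are written in binary on designated gates.

**Theorem 6.1.** Let $0<\alpha\le1/240$ and $\Delta=\lfloor1/(240\alpha)\rfloor$. Consider an $m$-circuit of size at most $n^{1+\alpha}$ and depth at most $D$, where $D\ge1$, $m\ge\log n$ and $m^D\le n^\alpha$.

(a) If its one-query accuracy is at least $0.8$, then $k<5D\,2^{D/\Delta}$.

(b) If its all-query accuracy is at least $0.8$, then $D>\Delta\lfloor\log2k\rfloor$.

Negation is a local gate, so the theorem applies to AND/OR/NOT circuits up to constant factors. Fix $k$, and fix a depth $D$ that is at least a sufficiently large constant times $\log 2k$. By (b), composing $2k+1$ permutations at depth $D$ requires $n^{1+\Omega((\log 2k)/D)}$ gates. By (a), computing even one value of the composition with $n^{1+o(1)}$ gates requires depth $\Omega(k)$, although depth $O(\log 2k)$ suffices at polynomial size.

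## 7 Limitations and future work

Our lower bounds require tolerance to rounding errors. With $\eta=0$ and $p=O(\log n)$, a node can count its inputs exactly and so evaluate any symmetric gate. Extending Theorem 5.1(a) to that setting would give superlinear lower bounds for symmetric circuits of every constant depth. To our knowledge, such bounds remain open (see Chen et al., 2024).

The constants are not optimized, and the results are asymptotic. For all queries with $k=1$ and $n\,\mathrm{polylog}(n)$ nodes, a gap remains between our lower bound $\Omega(\sqrt{\log n/\log\log n})$ and the upper bound $O(\log n/\log\log n)$. We also do not address whether training finds the constructions of Theorem 5.2.

# Appendix

## A Background and definitions

Throughout Appendices A and B, assume the hypotheses of Theorem 6.1 and put $\lambda=n^{12\alpha}$. Then
$$\lambda\ge(\log n)^D,\qquad \Delta\ge1,\qquad\lambda^{20\Delta}\le n.\tag{2}$$

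Call a circuit *closed* if, whenever $u$ and $u'$ are distinct inputs of a local gate, it contains the local gate $u\oplus u'$. We add all these gates to the given circuit. Each has depth at most that of the gate it was added for. The resulting circuit is closed and has size at most $m^2n^{1+\alpha}\le n^{1+3\alpha}$.

### A.1 Paths and switches

Let $h=2k+1$. Regard $\pi_t$ as a bijection $V_{t-1}\to V_t$ between copies of $[n]$, and call $t\in[h]$ a *level*. An input $X$ consists of $n$ disjoint paths. The path from $x\in V_0$ has vertices $x=x_0,x_1,\dots,x_h$.

A *switch* $F$ at level $t$ is a pair of vertices $a,a'\in V_{t-1}$, and it is *trivial* if $a=a'$. The input $X^F$ is obtained by exchanging $\pi_t(a)$ and $\pi_t(a')$. Two switches are *disjoint* if they share no vertex, which is automatic at different levels. Disjoint switches commute.

A *uniform* switch has two independent uniform vertices. A switch *along $x$* consists of $x_{t-1}$ and a fresh uniform vertex, called its *partner*. Once drawn, a switch is a fixed pair of vertices and is not recomputed when the input changes.

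For uniform $X$, we use three distributions on pairs of switches at prescribed levels:

- An *independent pair* consists of two uniform switches, independent of each other and of $X$.
- A *linked pair* consists of switches at two different levels along the same uniformly random $x$.
- A *guided pair* consists of switches at two different levels along the fixed query $x=n$.

We call any switch along $x=n$ *guided*.

**Fact A.1.** Let $X$ be uniform.

(a) Fix $x$, and let $W$ be a switch along $x$ at level $j$, with partner $a'$. Then $X^W$ is uniform and independent of $a'$. In $X^W$, the path from $x$ still begins $x_0,\dots,x_{j-1}$. The old continuation $x_j,\dots,x_h$ lies on the path through $a'$, which is a uniformly random path of $X^W$.

(b) For a linked pair $F,G$, the law of $(X,F,G)$ is unchanged when $X$ is replaced by $X^F$, $X^G$ or $X^{FG}$.

*Proof.* (a) The vertex $x_{j-1}$ depends only on earlier levels, so $X\mapsto X^W$ is a bijection for each fixed $a'$. The remaining claims follow from the definition of a switch.

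(b) Let $F$ be the earlier switch. Invariance under $G$ follows from (a). The two vertices $a,a'$ of $F$ are uniform and independent of $X$, and $G$ lies on the path through $a$. The map $(X,a,a')\mapsto(X^F,a',a)$ preserves both the uniform measure and this relation. ∎

### A.2 Meetings and collisions

Let $T_\ell(X,F)$ be the set of gates of depth at most $\ell$ whose values at $X$ and $X^F$ differ. We omit $\ell$ when all gates are included.

For disjoint $F,G$, the *square* at $X$ is $\{X,X^F,X^G,X^{FG}\}$. On the square, each gate is a function of two bits, one for each switch. We say that $F,G$ *meet by depth $\ell$* at $X$ if some gate of depth at most $\ell$ depends on both bits. They *collide by depth $\ell$* at $X$ if $T_\ell(X,F)\cap T_\ell(X,G)\ne\emptyset$. An input gate never depends on both bits.

**Lemma A.2.** In a closed circuit, the following hold for disjoint switches $F,G$.

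(a) They do not meet by depth $\ell$ at $X$ if and only if
$$T_\ell(X,F)=T_\ell(X^G,F)\quad\text{and}\quad T_\ell(X,F)\cap T_\ell(X,G)=\emptyset.$$

(b) If they meet by depth $\ell$, then they collide by depth $\ell$ at some corner of the square.

(c) If they do not meet at any depth at $X$, then no wire joins $T(X,F)$ and $T(X,G)$.

*Proof.* (a) The first condition says that each gate is an affine function modulo 2 on the square. The second excludes the affine functions that involve both bits.

(b) Take a gate $g$ of least depth that depends on both bits. It has an input $u$ that depends on $F$ alone and an input $u'$ that depends on $G$ alone. If $g$ is local, then $u\oplus u'$ gives a collision at every corner. If $g$ is an OR gate, it is zero at some corner. At that corner $u=u'=0$, so either switch changes $g$.

(c) By symmetry, suppose that $u\in T(X,G)$ is an input of $g\in T(X,F)$. Then $u$ depends on $G$ alone and $g$ on $F$ alone. If $g$ is an OR gate, it vanishes at two corners that differ by $G$. But $u=1$ at one of them, a contradiction. If $g$ is local, it has an input $u'$ that depends on $F$ alone. Then $u\oplus u'$ depends on both switches, again a contradiction. ∎

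### A.3 Independent switches rarely meet

We use the theorem of Linial, Mansour and Nisan (1993). If $f:\{0,1\}^q\to\{\pm1\}$ is computed by an AND/OR circuit on literals of size $S_0$ and depth $D_0$, then for every $\tau$,
$$\sum_{|U|>\tau}\hat f(U)^2\le2S_0\,2^{-\tau^{1/D_0}/20}.\tag{3}$$

**Lemma A.3.** Consider any closed $m$-circuit of depth at most $D$ and size at most $2n^{1+3\alpha}$. For an independent pair $F,G$ at any two levels, possibly equal,
$$\mathbb E|T(X,F)|\le\lambda,\qquad\Pr[F,G\text{ are disjoint and meet}]\le\lambda/n.$$

*Proof.* At each of the one or two levels involved, fix $J=\lfloor n/2\rfloor$ disjoint nontrivial switches. For a gate $g$, let $s_g(X)$ count the switches in this family that change $g$ at $X$.

Fix $X$. Let $f(\rho)\in\{\pm1\}$ encode the value of $g$ after applying the switches selected by a bit vector $\rho$, which has at most $n$ coordinates. Each input gate is a constant or a literal of $\rho$. Expand each local gate as a DNF and push negations to the inputs. This gives a circuit for $f$ of depth at most $2D$ and size at most $n^22^m$.

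Take $\tau=(20(m+4\log n+1))^{2D}\le m^{4D}\le n^{4\alpha}$. The right side of (3) is then at most $n^{-2}$. If $s(f,\rho)$ denotes the sensitivity of $f$ at $\rho$, the function $f(\rho)s(f,\rho)$ has Fourier coefficients $|U|\hat f(U)$. Hence
$$\mathbb E_\rho\, s(f,\rho)^2=\sum_U|U|^2\hat f(U)^2\le\tau^2+1\le2n^{8\alpha}.$$
Fixed switches preserve the uniform distribution of $X$, so $\mathbb E_Xs_g(X)^2\le2n^{8\alpha}$.

Trivial switches change nothing. Conditioned on being nontrivial and disjoint, $F$ and $G$ are distributed as distinct random members of a random family of the above kind. They therefore both change $g$ with probability at most $2n^{8\alpha}/(J(J-1))$. Given $F,G$, all four corners of the square are uniform. By Lemma A.2(b), the meeting probability is at most
$$4\cdot2n^{1+3\alpha}\cdot\frac{2n^{8\alpha}}{J(J-1)}=O(n^{11\alpha-1})\le\lambda/n,$$
where we used $n^\alpha\ge\log n$. Similarly, $\mathbb E|T(X,F)|\le2n^{1+3\alpha}\cdot2n^{4\alpha}/J\le\lambda$. ∎

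## B Proof of Theorem 6.1 (Circuit lower bounds)

Let $\varepsilon(\ell,r)$ be the largest probability that a linked pair meets by depth $\ell$, over levels $s,t$ with $t-s\ge r$. Let $\delta(\ell,f,r)$ be the same maximum for guided pairs, with the further restriction $s\ge f$. Empty maxima are zero. Both quantities vanish at $\ell=0$.

### B.1 Correct circuits have meetings

**Lemma B.1.** Fix levels $s<t$. If the all-query accuracy is at least $0.8$, a linked pair at these levels meets with probability at least $0.1$. If the one-query accuracy is at least $0.8$, the same holds for a guided pair.

*Proof.* Let $F,G$ be the switches along $x$ at levels $s,t$. By Fact A.1(a), each corner of the square is uniform given $x$. With probability at least $1-4(0.2)-3/n\ge0.1$, query $x$ is answered correctly at all four corners, and the paths of $x$ and of the two partners are distinct.

In that event, the answers at $X$ and $X^G$ differ. The answers at $X^F$ and $X^{FG}$ agree, because $F$ diverts the query onto a path that avoids $G$. Some output bit therefore depends on both switches. ∎

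### B.2 Doubling the reach takes $\Delta$ layers

**Lemma B.2.** For all $\ell\ge0$ and $r\ge1$,
$$\varepsilon(\ell+\Delta,2r)\le32\,\varepsilon(\ell,r)+84/\lambda.$$

*Proof.* Fix levels $s,t$ with $t-s\ge2r$. Let $\varepsilon'$ be the probability that a linked pair at these levels meets by depth $\ell+\Delta$. Put $\varepsilon=\varepsilon(\ell,r)$, $j=s+r$ and $M=\lfloor n/\lambda^2\rfloor$.

**Reconnecting paths.** Draw a uniform $X$ and $3M$ distinct uniformly random paths $\Gamma_i,\Gamma_i',\Gamma_i''$, for $i\in[M]$. Let $F_i$ be the switch of $\Gamma_i,\Gamma_i'$ at level $s$, and let $G_i$ be the switch of $\Gamma_i,\Gamma_i''$ at level $t$. These $2M$ switches are pairwise disjoint.

For a permutation $\sigma$ of $[M]$, define $X_\sigma$ by changing $\pi_j$ so that the beginning of $\Gamma_i$ continues into the end of $\Gamma_{\sigma(i)}$. Fix $\sigma$ and condition on the starting vertices and on $\pi_1,\dots,\pi_{j-1}$. The change then composes $\pi_j$ with a fixed permutation. Thus $X_\sigma$ is uniform, and its $3M$ designated paths are uniformly random distinct paths. In $X_\sigma$, the switches $F_i$ and $G_{\sigma(i)}$ share a path.

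Call $i$ *good* for $\sigma$ if all of the following hold.

1. At $X_\sigma$, the switches $F_i$ and $G_{\sigma(i)}$ collide by depth $\ell+\Delta$.
2. At $X_\sigma$, neither of them meets any of the other $2M-2$ switches.
3. At $X$, the switch $F_i$ meets no other $F_{i'}$, and $G_{\sigma(i)}$ meets no other $G_{i'}$.
4. $T_\ell(X_\sigma,F)=T_\ell(X,F)$ for both $F\in\{F_i,G_{\sigma(i)}\}$.

**Many indices are good.** Fix $\sigma$ and $i$. The pair in condition 1 is a linked pair conditioned on its three paths being distinct. By Lemma A.2(b) and Fact A.1(b), condition 1 holds with probability at least $\varepsilon'/4-3/n$.

Conditions 2 and 3 concern at most $6M$ pairs. Each is an independent pair conditioned on its four paths being distinct, an event of probability at least $1/2$. By Lemma A.3, these conditions fail with total probability at most $6M\cdot2\lambda/n\le12/\lambda$.

For condition 4, write $\sigma$ as a product of two involutions, as is possible for every permutation. Applying their transpositions in turn leads from $X$ to $X_\sigma$ through at most $M$ switches $W$ at level $j$. Every intermediate input is $X_{\sigma'}$ for some fixed $\sigma'$. By Lemma A.2(a), a step preserves $T_\ell(\cdot,F)$ unless $F$ and $W$ meet by depth $\ell$.

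Each involution moves each beginning and each end of a path at most once. Hence $W$ shares a path with $F$ in at most two steps. In such a step, $F,W$ form a linked pair at distance at least $r$, conditioned on distinct paths, so they meet by depth $\ell$ with probability at most $2\varepsilon$. In every other step they lie on four distinct paths and meet with probability at most $2\lambda/n$. Summing over the steps and over both choices of $F$, condition 4 fails with probability at most $8\varepsilon+4/\lambda$. Altogether,
$$\Pr[i\text{ is good for }\sigma]\ge\varepsilon'/4-8\varepsilon-19/\lambda.\tag{4}$$

**Good indices have a short description.** Now fix $X$ and the $3M$ paths, and let $\sigma$ be uniform. Put $Q=\lceil M/\lambda\rceil$ and $\kappa=2\Delta+1$. Suppose that $\sigma$ has at least $Q$ good indices, and select $Q$ of them.

For each selected $i$, take a gate that witnesses condition 1. A changed gate of positive depth has a changed input. We can therefore walk backward from this gate inside $T(X_\sigma,F_i)$ and reach depth at most $\ell$ within $\Delta$ steps. Do the same inside $T(X_\sigma,G_{\sigma(i)})$. The two walks form a connected set $U_i$ of at most $\kappa$ gates. Mark the endpoint of the first walk with "F" and that of the second with "G".

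By condition 2 and Lemma A.2(a,c), the sets $U_i$ are disjoint and no wire joins two of them. They are therefore exactly the connected components of the subgraph induced on $U=\bigcup_iU_i$.

By condition 4, the gate of $U_i$ marked "F" belongs to $T_\ell(X,F_i)$. By condition 3, it belongs to no other $T_\ell(X,F_{i'})$. These sets do not depend on $\sigma$, so the gate identifies $i$. Likewise, the gate marked "G" identifies $\sigma(i)$. Thus the unordered set $U$, with its marks, determines $Q$ pairs $(i,\sigma(i))$.

**Counting descriptions.** The circuit has at most $\lambda n$ gates. Also $\kappa Q\le\lambda n$ and $Q\ge n/(2\lambda^3)$. The number of marked sets of at most $\kappa Q$ gates is therefore at most
$$\Big(\frac{4e\lambda n}{\kappa Q}\Big)^{\kappa Q}\le(8e\lambda^4)^{\kappa Q}\le\lambda^{5\kappa Q}.$$
A uniform $\sigma$ contains $Q$ prescribed pairs with probability at most
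$$\frac{(M-Q)!}{M!}\le\Big(\frac eM\Big)^Q\le\Big(\frac{\lambda^3}{n}\Big)^Q.$$
By (2), the probability that $\sigma$ has at least $Q$ good indices is at most $(\lambda^{10\Delta+8}/n)^Q\le1/\lambda$. The expected fraction of good indices is thus at most $(Q-1)/M+1/\lambda\le2/\lambda$. Comparing with (4) gives $\varepsilon'\le32\varepsilon+84/\lambda$. ∎

Define the reach $r_\ell=2^{\lceil\ell/\Delta\rceil}$. Starting from $\varepsilon(0,1)=0$, Lemma B.2 gives $\varepsilon(i\Delta,2^i)\le84(32^i-1)/(31\lambda)$. Since $\varepsilon$ is nondecreasing in the depth,
$$\varepsilon(\ell,r_\ell)\le3\cdot32^\ell/\lambda.\tag{5}$$

*Proof of Theorem 6.1(b).* By (2) and (5), $\varepsilon(D,r_D)<0.1$. Lemma B.1 at levels $1$ and $h$ then forces $r_D>h-1=2k$. Hence $\lceil D/\Delta\rceil\ge\lfloor\log2k\rfloor+1$, which gives the claim. ∎

### B.3 The frontier of one query

The queried path has weight only $1/n$ in the linked distribution, so (5) does not control it. The next lemma transfers (5) to the part of that path beyond a frontier $f$.

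**Lemma B.3.** For all $\ell\ge0$ and $f,r,r'\ge1$,
$$\delta(\ell+1,f+4r,r')\le\varepsilon(\ell+1,r')+24\,\delta(\ell,f,r)+3\,\varepsilon(\ell,r)+18/\lambda.$$

*Proof.* Write $\delta=\delta(\ell,f,r)$ and $\varepsilon=\varepsilon(\ell,r)$.

**Step 1: Guided switches beyond the frontier change few gates.** Let $F$ be guided at a level at least $f+r$. Draw a guided switch $W$ at level $f$. Except with probability $\delta$, we have $T_\ell(X,F)=T_\ell(X^W,F)$. By Fact A.1(a), $F$ is a uniform switch independent of $X^W$. Lemma A.3 and Markov's inequality give
$$\Pr\big[|T_\ell(X,F)|>\lambda^2\big]\le\delta+1/\lambda.\tag{6}$$

**Step 2: Independent switches rarely feed the same sparse OR gate.** Let $F,G$ be an independent pair at different levels of a uniform input $Y$. Let $\mathcal E$ be the event that some OR gate has both of the following properties on the square at $Y$:

- At most $4\lambda^2$ of its inputs are not identically zero.
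- One input $u$ depends on $F$ alone, and another input $u'$ depends on $G$ alone.

Add to the circuit a random copy of each OR gate, in which each incoming wire is kept independently with probability $q=1/(8\lambda^2)$. Given $\mathcal E$, the copy of a witnessing gate equals $u\vee u'$ on the square with probability at least $q^2(1-q)^{4\lambda^2}\ge q^2/2$. In that case $F,G$ meet in the enlarged circuit. Every enlarged circuit satisfies the hypotheses of Lemma A.3, so
$$\Pr[\mathcal E]\le\frac2{q^2}\cdot\frac\lambda n=\frac{128\lambda^5}n\le\frac1\lambda.\tag{7}$$

**Step 3: Advancing one layer.** We claim that
$$\delta(\ell+1,f+2r,2r)\le8\delta+\varepsilon+6/\lambda.\tag{8}$$
Let $F,G$ be guided at levels $s\ge f+2r$ and $t\ge s+2r$. Draw two more switches $W,W'$, guided in $X$, at levels $s-r$ and $s+r$ respectively. Put $Z=X^{W'}$ and $Y=Z^W$.

By Fact A.1(a), $Z$ is uniform, $W$ and $F$ are guided in $Z$, and $G$ is a uniform switch independent of $(Z,W,F)$. A second application shows that $F,G$ form an independent pair for $Y$.

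We exclude the following events.

- One of the guided pairs $(F,G)$, $(F,W')$ or $(W,G)$ at $X$, or the guided pair $(W,F)$ at $Z$, meets by depth $\ell$. This has probability at most $4\delta$.
- The pair $(W',G)$ meets by depth $\ell$ at $X^W$. This pair is linked by Fact A.1(a), so the probability is at most $\varepsilon$.
- One of $T_\ell(X,F)$, $T_\ell(X,G)$, $T_\ell(X,W')$ and $T_\ell(Z,W)$ has more than $\lambda^2$ gates. By (6), this has probability at most $4\delta+4/\lambda$.
- The pair $(F,G)$ meets at $Y$, or $\mathcal E$ occurs. By Lemma A.3 and (7), this has probability at most $2/\lambda$.

These bounds sum to the right side of (8). Suppose that none of the events occurs. Applying Lemma A.2(a) along $X,Z,Y$ for $F$, and along $X,X^W,Y$ for $G$, gives
$$T_\ell(X,F)=T_\ell(Y,F),\qquad T_\ell(X,G)=T_\ell(Y,G).$$

Assume for a contradiction that a gate $g$ of depth $\ell+1$ depends on both $F$ and $G$ on the square at $X$. It has inputs $u\in T_\ell(X,F)$ and $u'\in T_\ell(X,G)$. On the square at $Y$, the gate $u$ depends on $F$ alone and $u'$ on $G$ alone. If $g$ is local, then $u\oplus u'$ gives a meeting at $Y$, which was excluded.

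So $g$ is an OR gate. An input of $g$ outside the four sets in the third item has the same constant value on both squares. This value is zero, because $g$ is not constant on the square at $X$. Thus $g$ witnesses $\mathcal E$, which was also excluded. This proves (8).

**Step 4: Restoring the reach.** Let $F,G$ be guided at levels $s\ge f+4r$ and $t\ge s+r'$. Draw a guided switch $W$ at level $f+2r$. By Lemma A.2(a), whether $F,G$ meet by depth $\ell+1$ at $X$ is determined by the sets
$$T_{\ell+1}(X,F),\qquad T_{\ell+1}(X,G),\qquad T_{\ell+1}(X^G,F).$$
These sets are unchanged when $X$ is replaced by $X^W$, unless one of three pairs meets by depth $\ell+1$: $(W,F)$ at $X$, $(W,G)$ at $X$, or $(W,F)$ at $X^G$. Each is a guided pair covered by (8), the last by Fact A.1(a). Finally, $F,G$ form a linked pair for $X^W$. Therefore
$$\delta(\ell+1,f+4r,r')\le\varepsilon(\ell+1,r')+3(8\delta+\varepsilon+6/\lambda).$$
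This is the stated bound. ∎

*Proof of Theorem 6.1(a).* Set $f_0=1$, $f_{\ell+1}=f_\ell+4r_\ell$ and $\delta_\ell=\delta(\ell,f_\ell,r_\ell)$. We have $\delta_0=0$, and Lemma B.3 with (5) gives
$$\delta_{\ell+1}\le24\delta_\ell+123\cdot32^\ell/\lambda.$$
By induction, $\delta_\ell\le16\cdot32^\ell/\lambda$. Hence $\delta_D<0.1$ by (2). By Lemma B.1, the maximum defining $\delta_D$ must be empty, so $f_D+r_D>2k+1$. It follows that
$$2k<4\sum_{\ell<D}r_\ell+r_D\le5Dr_D\le10D\,2^{D/\Delta},$$
as claimed. ∎

## C Proof of Theorem 5.1 (Circuits simulate Positional Transformers)

**Lemma C.1.** Let $\alpha\le1$, $N\le n^{1+\alpha}$ and $w^L\le n^\alpha$. If a positional Transformer has accuracy at least $0.9$ in either sense, then some $w^3$-circuit of depth at most $2L$ and size at most $NLw^3$ has accuracy at least $0.8$ in the same sense.

*Proof.* Consider one sum $\sum_uA_{vu}z_{u,i}$. Expand the positive and negative parts of the values in binary. The sum becomes a combination, with coefficients $\pm2^b$ for $-p\le b\le p$, of quantities
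$$\theta=\sum_uA_{vu}\beta_u\in[0,1],\qquad\beta_u\in\{0,1\}.$$
Put $J=2p+3$. It suffices to estimate each $\theta$ within $\eta\theta+2^{-J}$. Indeed, the relative errors then total at most $\eta\sum_uA_{vu}|z_{u,i}|$, and the absolute errors total at most $2^{-p-1}$. Clipping and rounding to $\mathbb F_p$ adds at most $2^{-p-1}$, which gives (1).

For each $j\in\{0,\dots,J\}$, create $R=O(\eta^{-2}\log n)$ random OR gates. Each reads $\beta_u$ independently with probability $1-\exp(-2^jA_{vu})$, so it is zero with probability $\exp(-2^j\theta)$. By Hoeffding's inequality, the observed fraction of zeros is within $\eta/20$ of this value, except with probability $n^{-C}$ for any desired constant $C$. Let $\hat\theta$ be the least number in $[0,1]$ that is consistent, within $\eta/20$, with all the observed fractions. Put $\hat\theta=0$ if there is none.

When all the fractions are accurate, we have
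$$|e^{-2^j\theta}-e^{-2^j\hat\theta}|\le\eta/10\quad\text{for every }j.$$
Take the largest $j\le J$ with $2^j\theta\le1$. Both exponentials exceed $1/4$, so $|\theta-\hat\theta|\le2^{-j}\eta/2$. This is at most $\eta\theta$ if $j<J$, and at most $2^{-J}$ if $j=J$.

Each node uses $O(Hdp^2R)=O(w^2)$ OR gates per layer. Its new state, and its next value vectors or its answer, are functions of these gates and its old state. They can be computed by one level of $O(w^2)$ local gates of fan-in $O(w^2)$. The bits of the initial states and first value vectors are input gates. Since $w\ge\log n$, the circuit has the stated parameters.

Use fresh randomness in each layer. There are polynomially many fractions to estimate, so on every fixed input the circuit performs an evaluation satisfying (1) with probability at least $0.9$. Its expected accuracy is thus at least $0.81$, and some fixed choice of wires attains this. ∎

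*Proof of Theorem 5.1.* We may assume $L<\alpha\log n/\log w$, so that $w^L\le n^\alpha$. The circuit of Lemma C.1 has $D=2L$, size at most $n^{1+6\alpha}$, and $m^D=w^{6L}\le n^{6\alpha}$. For $\alpha\le1/1440$, Theorem 6.1 applies with parameter $6\alpha$, and
$$\frac1{2880\alpha}\le\Delta\le\frac1\alpha.$$
Part (b) follows from $2L>\Delta\lfloor\log2k\rfloor\ge(\Delta/2)\log 2k$.

For (a), put $y=2L/\Delta$. Then
$$1+\alpha k\le1+k/\Delta\le1+5y2^y\le e^{5y}2^y\le2^{9y}.$$
Hence $L\ge(\Delta/18)\log(1+\alpha k)$. ∎

## D Proof of Theorem 5.2 (Matching constructions)

The constructions use one unmasked head per layer, $\eta=1/4$, $p=O(\log n)$ and value vectors with entries in $\{0,1\}$.

**One layer computes ORs.** Assign to each node $v$ a nonempty set $I_v$ of nodes. With one-hot positional encodings, choose logits so that each member of $I_v$ has weight at least $1/(2N)$ and all other nodes together have weight at most $1/(20N)$. Take $2^{-p}\le1/(20N)$. By (1), a received coordinate exceeds $1/(4N)$ exactly when some member of $I_v$ has a one in that coordinate. Thus $v$ learns the coordinatewise OR over $I_v$.

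**Lookups.** Suppose that each input position holds at most one key–value record and at most one request for a key. Assume that the records have distinct keys, and that the requests do too. A single request at a fixed position takes two layers and no padding: broadcast the key, then let the matching record broadcast its value.

We next serve all requests in $O(1/\alpha)$ layers. Put
$$b=\lceil\log((2k+1)n)\rceil,\qquad\beta=\lfloor(\alpha/2)\log n\rfloor.$$
Use $2^b$ nodes, including the input positions, as *stations* with $b$-bit addresses. Give each station $2^\beta$ helper nodes. In total there are at most $12kn^{1+\alpha/2}\le n^{1+\alpha}$ nodes.

Choose a uniformly random table $\chi$ from symbols to addresses. Each record or request carries its origin and travels to $\chi(\text{key})$, overwriting up to $\beta$ bits of its current address per stage. This takes $\lceil b/\beta\rceil=O(1/\alpha)$ stages. Replies retrace the routes of the requests.

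After $j$ bits have been overwritten, only $2^j$ origins can reach a given station, and each of their messages does so with probability $2^{-j}$. These events are independent among records, and independent among requests. So the station holds $i$ or more messages of one kind with probability at most $1/i!$. By a union bound, with probability $1-o(1)$ every station holds at most $K=O(\log n)$ messages throughout $O(\log n)$ batches.

To implement a stage, give each of the polynomially many possible messages a binary codeword of length $O(K^2\log n)$ that is not covered by the OR of any $K$ others. Random codewords of density $1/(K+1)$ have this property by a union bound. Assign each helper to one of the stations that can follow its own. In the first layer, each helper copies its station's messages, keeps those bound for its assigned station, and forms the OR of their codewords. In the second layer, each station takes the OR over the helpers assigned to it and decodes the result. This needs $d=O(\log^3n)$, so $w=O(\log^5n)$.

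**Pointer doubling.** In one initial layer, the second position of each bigram learns the first symbol and forms a record. In a doubling round, every record whose value is not in $\Sigma_k$ requests that value as a key, and replaces its value by the reply. After $j$ rounds, each record points $2^j$ hops ahead or to the end of its chain. The requests in a round are distinct because the hop map is injective.

For (b), perform $\lceil\log k\rceil$ rounds and then one batch of lookups for the queries. The depth is $O(\alpha^{-1}\log2k)$.

For (a), perform $j=\lfloor\log(1+\alpha k)\rfloor$ rounds and then $\lceil k/2^j\rceil$ single lookups. If $\alpha k<1$, then $j=0$ and the depth is $O(k)=O(\alpha^{-1}\log(1+\alpha k))$. Otherwise $j\ge1$ and $k/2^j\le2/\alpha$, which gives the same bound. Taking $j=0$ always gives depth $O(k)$ without padding.

In both (a) and (b), averaging over the input yields a fixed table $\chi$ with accuracy $1-o(1)$. We store this table in the local functions.

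For (c), one self-attention head performs a whole batch of lookups. Encode keys and requests as $\pm1$ vectors of length $O(\log n)$, and give positions without a record the zero key. Scale the logits so that the matching record receives weight at least $0.99$. Under (1), thresholding at $1/2$ recovers its value bits. The initial layer is a lookup keyed by position, so the total depth is $\lceil\log k\rceil+2$. ∎
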